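# Greedy Similarity Search at the Spherical Code Bound: Degree, Path Length, and Unindexed Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Satellite System Graph (SSG) of Fu, Wang and Cai has a search bound of roughly $n^{1/d}\log n$ hops on random data and a conditional guarantee for unindexed queries. Later graphs are faster, but their cost contains a factor exponential in the dimension, and its best possible value has remained undetermined. We determine it. For $c>1$, let $A$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products below $(c+1)/(2c)$. Every dataset has a graph of maximum out-degree $O(d^3\log d)\,A$ on which greedy search finds a $c$-approximate nearest neighbor of every query from every start, and some datasets need out-degree $A$. For fixed $c$, a navigating variant has out-degree $\tilde O(d^3)\,A$ and needs only $\tilde O(d)\log n$ hops, with no assumption on the distribution or spread of the data. Its cost is optimal for greedy search up to a factor polynomial in $d$ and independent of $n$.

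**Index Terms.** Nearest neighbors, proximity graphs, greedy search, spherical codes.

## 1 Introduction

Graph-based indices for Approximate Nearest Neighbor Search (ANNS) answer a query by moving repeatedly to the out-neighbor closest to it. Their cost depends on the out-degree and on the number of hops.

Fu, Wang and Cai [1] control the out-degree with an angle $\alpha$. Their SSG drops an edge when a shorter retained edge lies within angle $\alpha$ of it. They show that the SSG is a monotonic search network. For indexed queries on random data they state the cost bound $O(Dn^{1/d}\log(n^{1/d})/\triangle r)$, where $D$ bounds the degree and $\triangle r$ is a data-dependent gap between distances. For unindexed queries they give a step-by-step monotonicity guarantee. This leaves three limitations.

i. **The search bound is polynomial in $n$**, and it depends on the data distribution.

ii. **The guarantee for unindexed queries is conditional.** It applies only while every out-edge of the current node is shorter than the distance to the query.

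iii. **The degree needed for a given accuracy is not known.** In high dimension this is the dominant factor. To our knowledge, later worst-case results do not determine its exponential rate either.

We address all three, and our contributions are as follows.

**1)** For every dimension and approximation ratio, we show that the optimal maximum out-degree is the size of a spherical code, up to a factor $O(d^3\log d)$.

**2)** With nearly the same degree, we obtain logarithmic search paths for every dataset, query and starting node.

**3)** We prove a lower bound on the total search cost that matches up to polynomial factors in the dimension and accuracy.

## 2 Background

### 2.1 Notations

The dataset $S\subset\mathbb R^d$ has $n\ge2$ points, and $d\ge2$. We write $|\cdot|$ for the Euclidean norm. The spread $\Delta$ is the ratio of the largest to the smallest distance in $S$. Logarithms have base two, constants in our $O(\cdot)$ bounds are absolute, and $\tilde O$ hides powers of $\log d$.

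Let $M_d(\eta)$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise squared distances exceed $\eta$. Comparing volumes gives $M_d(\eta)\le(1+2/\sqrt\eta)^d$. For a ratio $c>1$, put
$$\varepsilon=1-1/c,\qquad A=M_d(\varepsilon),\qquad L=\log(2d/\varepsilon).$$

### 2.2 From NNS to ANNS

For a query $q\in\mathbb R^d$, let $r\in S$ be a nearest neighbor. A node $p$ is an *answer* if $|p-q|\le c|r-q|$, and is *unfinished* otherwise.

*Greedy search* scans the out-edges of the current node and moves to a closest out-neighbor if that neighbor is strictly closer to $q$. Ties are broken arbitrarily. This is Algorithm 1 of [1] with pool size one.

**Definition 1.** A directed graph on $S$ is *$c$-monotonic* if, for every $q\in\mathbb R^d$, every unfinished node has an out-neighbor strictly closer to $q$.

Equivalently, greedy search always ends at an answer. For $q\in S$ the only answer is $q$, so such a graph is a monotonic search network (MSNET) [2], [3].

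The *number of hops* is the number of unfinished nodes visited. The *cost* is the sum of their out-degrees. All nodes after the first answer are also answers, so the search may be cut off at a proven hop bound, as in [7].

### 2.3 Graph-Based Methods

For fixed $d$ and $c$, Arya and Mount [4] obtain $O(n\log n)$ space and $O(\log^3n)$ expected query time. Indyk and Xu [6] prove degree $O(\log\Delta)$ and cost $O(\log^2\Delta)$ for a version of DiskANN. Har-Peled, Raichel and Robson [8] obtain linear size and time $O(\log\Delta)$ from a fixed start. Giliberti et al. [9] reach $O(\log n)$ with an auxiliary structure.

In high dimension, Diwan et al. [10] study the degree of MSNETs. K. Lu [11] finds sharp degree thresholds for random spherical data and most queries. Exponential dependence on $d$ can be avoided in other models, by allowing non-monotone steps for indexed queries [12] or by adding Steiner points [13].

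### 2.4 Closely Related Works

**i. Cone graphs.** The cone construction of [4] gives $c$-monotonic graphs of degree $O(1/\varepsilon)^{d-1}$. The SSG is of this type.

**ii. Approximate Voronoi regions.** Clarkson [5] treats the choice of each out-neighborhood as a covering problem. He obtains $O(1/\varepsilon)^{(d-1)/2}\log(\Delta/\varepsilon)$ neighbors per point, and logarithmic query time with a skip-list hierarchy. This is the closest predecessor of Theorem 1.

**iii. Greedy search from any start.** Lu and Tao [7] work in our model. For fixed $d$ and $c$ they obtain $O(n)$ edges and cost $O(\log n\log^2\Delta)$. This is the closest predecessor of Theorem 2.

**iv. Differences regarding this work.** The bounds above leave a factor $2^{O(d)}$ unspecified. Ours have the optimal exponential rate for each $c$ and do not involve $\Delta$.

We borrow several ideas. Combining a point's position with a query direction is in the spirit of Bronshtein and Ivanov [15]. Bounding fractional domination by twice the independence number is due to Harutyunyan et al. [16], and rounding such a bound through VC-dimension follows Alon et al. [17]. We also use shifted grids [18], net hierarchies [19], union by size, and weighted-median search trees [20]. The lower bound in Theorem 1 adapts the familiar star example for indexed queries; see [10].

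## 3 Methodology

### 3.1 Motivation

The worst-case accuracy of angle pruning can be computed exactly.

**Proposition 1.** *Let $0<\alpha<60^\circ$ and $\chi=2\sin(\alpha/2)$. The SSG with angle $\alpha$ is $c$-monotonic on every dataset if and only if $\chi\le\varepsilon$. In that case its maximum out-degree is at least $M_d(\varepsilon^2)$ on some dataset.*

The SSG compares edges by direction and always keeps the shorter one. We compare pairs consisting of an edge and a query that needs it, and we represent each pair by the bisector of the two directions. If two bisectors are within distance $\sqrt\varepsilon$, then one of the two edges makes progress for both queries, whatever their lengths. This replaces $M_d(\varepsilon^2)$ by $M_d(\varepsilon)$.

### 3.2 Ball Cover Graph

The following definition takes the covering view of [5].

**Definition 2 (BCG).** In a *Ball Cover Graph*, the out-neighbors of $p$ form a smallest subset of $S$ that meets the ball $\{x:|x-q|<|p-q|\}$ for every query $q$ at which $p$ is unfinished.

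A BCG is $c$-monotonic by definition.

**Theorem 1.** *On every dataset in $\mathbb R^d$, a BCG has maximum out-degree $O(d^3\log d)\,A$. There is a dataset on which every $c$-monotonic graph has maximum out-degree at least $A$.*

All proofs are in the Appendices.

The theorem does not require knowing $A$, but known estimates make it concrete. For fixed $0<\eta\le1$, the Chabauty–Shannon–Wyner and Kabatiansky–Levenshtein bounds [14] give
$$\big(\eta(1-\eta/4)\big)^{-d/2}\,2^{-o(d)}\le M_d(\eta)\le\big(2^{0.401}/\sqrt\eta\big)^d\,2^{o(d)}.$$
For $c=2$ and large $d$, the BCG therefore has degree at most $1.87^d$, whereas an SSG with the same guarantee can have degree above $2.06^d$. Conversely, the $30^\circ$ SSG has worst-case ratio $2.07\ldots$, while its worst-case degree, times a polynomial in $d$, suffices for ratio $1.37$.

## 4 Navigating Ball Cover Graph

### 4.1 From BCG to NBCG

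A BCG can have search paths of length $n-1$. To shorten them, we give each node a radius and make long edges end at nodes of large radius. Scale $S$ so that its smallest distance is $1$, and put
$$\gamma=\varepsilon/(128d),\qquad\Gamma=1/\gamma\ge256.$$

**Radii.** Start with all points active, each of weight one. In round $i=1,2,\dots$, scan the active points by nonincreasing weight. Keep a point if its distance to all points already kept in this round is at least $2^i$. Otherwise deactivate it, give it *radius* $\ell=2^{i-1}$, and choose as its *parent* an already kept point at distance less than $2^i$. At the end of the round, add the weight of each newly deactivated point to its parent's weight. The last active point is the *root*, and has radius $\infty$.

The *chain* of $x$ consists of $x$ and its successive ancestors. Let $x[t]$ be its first member of radius at least $t$.

**Bundles.** Partition the unit sphere into at most $(17\Gamma)^d$ cells of diameter at most $\gamma/4$, using a maximal $\gamma/8$-separated set. For $h\in S$ and a threshold $t>0$, let $X=\{x\in S:|x-h|\ge t\}$, and group $X$ by the cell containing the direction of $x-h$. Let $H(h,t)$ contain the point closest to $h$ from each group, with ties broken by a fixed order on $S$. The *bundle* $E(h,t)$ is built in three steps.

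1. Choose a smallest $N\subseteq X$ such that, whenever $\min_{x\in X}|x-q|<(1/c+\gamma)|h-q|$, some $s\in N$ has $|s-q|\le|h-q|-\gamma|s-h|$.
2. Replace each point of $N$ by the member of $H(h,t)$ in its group.
3. Replace each resulting point $x$ by $\pi_h(x)=x[\gamma|x-h|/16]$.

**Hosts.** A *$K$-host* of $p$ is a point $y\in S$ with $|y-p|\le K\ell(p)$ and $\ell(y)>K^2\ell(p)$. For $K\ge2$ there is at most one, by Lemma 4(a). The $\Gamma^2$-host is called the *primary* of $p$.

For $x\ne h$ in $S$, let $\mathrm{sc}_h(x)=\lfloor\log|x-h|\rfloor$ be its *scale* around $h$. Put $t_\sigma=\Gamma^42^\sigma$. For each $h$ and scale $a$, Appendix B.2 constructs a set $T_h(a)$ of $O(dL)$ scales greater than $a$.

**Definition 3 (NBCG).** In the *Navigating BCG*, the root $p$ has out-neighbors $E(p,1)$. Any other node $p$, with $\ell=\ell(p)$, has the following out-neighbors.

- **(E1)** The points within distance $\Gamma^6\ell$ of $p$ that belong to $E(p,t)$, for $t=1$ or $t$ a power of two in $[\gamma\ell,\Gamma^5\ell]$.
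- **(E2)** Its $\Gamma^6$-host, if there is one.
- **(E3)** If $p$ has no primary, the bundle $E(p,\Gamma^4\ell)$.
- **(E4)** If $p$ has primary $h$, the bundles $E(h,t)$ for $t=\Gamma^4\ell$, for $t=\ell(h)/2$ when this is finite, and for $t=t_\sigma$ with $\sigma\in T_h(\mathrm{sc}_h(p))$.

Rules (E1) and (E2) give fast progress when the radius is comparable to the distance to the query. Rules (E3) and (E4) restore that situation when the radius is too small.

### 4.2 Analysis

**Theorem 2.** *On every $n$-point dataset in $\mathbb R^d$, the NBCG is $c$-monotonic and has maximum out-degree $O(d^3L^2)\,A$. For every query $q\in\mathbb R^d$ and every starting node, greedy search reaches an answer within $O(d\varepsilon^{-2}L^3\log n)$ hops. Its cost is therefore*
$$O(d^4\varepsilon^{-2}L^5)\cdot A\log n.$$

**Theorem 3.** *For every $n\ge2A$ there is an $n$-point dataset in $\mathbb R^d$ such that, in every $c$-monotonic graph on it, some greedy search has cost*
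$$\Omega\big(\varepsilon^{1/2}d^{-3/2}L^{-1}\big)\cdot A\log n.$$

Thus, for $n\ge2A$, the optimal worst-case cost is $A\log n$ up to a factor $(d/\varepsilon)^{O(1)}$.

## 5 Discussion and Limitations

1) The lower bounds concern greedy search on graphs without extra vertices, with cost measured in scanned edges. They do not apply to beam search or to general data structures.

2) For unindexed queries we guarantee an approximate answer. This is unavoidable with bounded degree, since $A\to\infty$ as $c\to1$. Our steps approach $q$, and we do not claim that each also approaches $r$.

3) We bound the size and search cost of the index. We do not analyze indexing time and report no experiments.

## 6 Conclusion

Up to polynomial factors, a single spherical code size governs both the degree and the cost of greedy approximate search in Euclidean space. The upper bounds hold for arbitrary data and cover indexed and unindexed queries alike. We leave open whether the factor $O(d^3\log d)$ in Theorem 1 can be made constant.

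## Appendix A. Relationship Between SSG and This Work

*Proof of Proposition 1.* Sufficiency is the usual cone argument [4] with its constant made explicit. Let $\chi\le\varepsilon$, and let the origin be an unfinished node, so that $|r-q|<(1-\chi)|q|$. If $r$ is an out-neighbor, we are done. Otherwise some out-neighbor $s$ with $|s|\le|r|$ makes angle at most $\alpha$ with $r$. Write $s=\lambda Ur$, where $0<\lambda\le1$ and $U$ is a planar rotation through that angle. Then
$$|Ur-q|\le|r-q|+|Uq-q|\le|r-q|+\chi|q|<|q|.$$
Convexity gives $|s-q|<|q|$.

If $\chi>\varepsilon$, choose a planar rotation $U$ through an angle $\alpha'<\alpha$ with $\chi'=2\sin(\alpha'/2)>\varepsilon$. Take a unit vector $q$ in its plane and $0<\delta<\chi'-\varepsilon$. Place $r$ on the ray from $U^{-1}q$ through $q$, at distance $1+\delta$ from $U^{-1}q$. Then $|r-q|=1+\delta-\chi'<1/c$ and $|Ur-q|=1+\delta$. For $\lambda<1$ close to $1$, the point $s=\lambda Ur$ has $|s-q|>1$. In the SSG of $\{0,s,r\}$, the origin is unfinished and its only out-neighbor is $s$.

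Finally, surround the origin by $M_d(\varepsilon^2)$ unit vectors at pairwise distances above $\varepsilon$. If $\chi\le\varepsilon$, no edge from the origin is pruned. ∎

## Appendix B. Theoretical Analysis

### B.1 Proof for Theorem 1

Lemmas 1 and 2 use free parameters $0<\rho<1$ and $0\le\gamma<(1-\rho)/4$. Put $\eta=1-\rho-4\gamma$.

A *request* is a pair $(x,q)$ with $|x-q|<\rho|q|$. The two vectors are nonzero and form an acute angle. The *axis* of the request is the unit vector bisecting that angle. A point $s$ *serves* $q$ if
$$2\langle s,q\rangle>|s|^2+2\gamma|s||q|.$$
In that case $|s-q|^2<|q|^2-2\gamma|s||q|$, and hence
$$|s-q|<|q|-\gamma|s|.\tag{1}$$

**Lemma 1.** *Let $(x,q)$ and $(x',q')$ be requests whose axes satisfy $|z-z'|^2\le\eta$. Then $x'$ serves $q$ or $x$ serves $q'$.*

*Proof.* Primed symbols refer to the second request. Let $\phi$ be the angle between $x$ and $q$, and set
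$$\tau=|x|/|q|,\qquad\beta=(\phi+\phi')/2,\qquad y=\langle z,z'\rangle.$$

The request condition reads $(\tau-\cos\phi)^2+\sin^2\phi<\rho^2$. With $a=\cos\phi$ and $b=\sqrt{\rho^2-\sin^2\phi}$, it gives $\tau<a+b\le1+\rho$. Since $a^2-b^2=1-\rho^2$, we also have $a-b\ge1-\rho$. By Cauchy–Schwarz, $\sin\phi\sin\phi'+bb'\le\rho^2$. Therefore
$$\begin{aligned}
\sin^2\beta&=\frac{1-aa'+\sin\phi\sin\phi'}2\\
&\le\frac{1+\rho^2}2-\frac{(a+b)(a'+b')+(a-b)(a'-b')}4\\
&<\frac{(1+\rho)^2}4-\frac{\tau\tau'}4.
\end{aligned}$$
The hypothesis gives $y\ge(1+\rho)/2+2\gamma$, so
$$y^2-\sin^2\beta>\tau\tau'/4+2\gamma.\tag{2}$$

Next put $\kappa=\cos(\phi/2)$ and $\sigma=\sin(\phi/2)$. There is a unit vector $e\perp z$ with $x/|x|=\kappa z+\sigma e$ and $q/|q|=\kappa z-\sigma e$. Let $\xi$ be the cosine of the angle between $x'$ and $q$, and $\xi'$ that between $x$ and $q'$. Then $\xi=P+Q$ and $\xi'=P-Q$, where
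$$P=\kappa\kappa'y-\sigma\sigma'\langle e,e'\rangle,\qquad Q=\kappa\sigma'\langle z,e'\rangle-\kappa'\sigma\langle z',e\rangle.$$

Let $k=\max\{y,\langle e,e'\rangle\}$. Bessel's inequality for the orthonormal pairs $(z',e')$ and $(z,e)$ bounds $\langle z,e'\rangle^2$ by both $1-y^2$ and $1-\langle e,e'\rangle^2$. The same holds for $\langle z',e\rangle^2$. As $\kappa\sigma'+\kappa'\sigma=\sin\beta$,
$$Q^2\le(1-k^2)\sin^2\beta.$$
Also
$$P\ge\kappa\kappa'y-\sigma\sigma'k=y\cos\beta-\sigma\sigma'(k-y).$$
This lower bound is positive, because $\kappa\kappa'\ge1/2$ and, by (2), $y>\sin\beta\ge2\sigma\sigma'$. Squaring, and using $\sigma\sigma'\le\sin^2\beta$ and $2y\le k+y$, gives
$$P^2\ge y^2\cos^2\beta-(k^2-y^2)\sin^2\beta.$$
Hence $\xi\xi'=P^2-Q^2\ge y^2-\sin^2\beta>\tau\tau'/4+2\gamma$.

Since $\xi+\xi'=2P>0$ and $\xi,\xi'\le1$, both cosines exceed $\gamma$, and
$$(\xi-\gamma)(\xi'-\gamma)\ge\xi\xi'-2\gamma>\frac{\tau\tau'}4=\frac{|x'|}{2|q|}\cdot\frac{|x|}{2|q'|}.$$
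Thus $\xi-\gamma>|x'|/(2|q|)$ or $\xi'-\gamma>|x|/(2|q'|)$. These are the two asserted alternatives. ∎

We use two published results.

- **Motzkin–Straus [21].** In a finite graph with independence number at most $m$, two independent, identically distributed vertices are equal or adjacent with probability at least $1/m$.
- **The net theorem [22].** Let a set system on a finite ground set have VC-dimension at most $k$. If every member has measure at least $1/m$ under some probability measure, where $m\ge2$, then some $O(km\log m)$ points meet all members.

**Lemma 2.** *Let $M=M_d(\eta)$. Every finite $X\subset\mathbb R^d$ has a subset $N$ of size*
$$O\big(d\min\{\log(2M),\ d^2\log d\}\big)\,M$$
*such that, for each request $(x,q)$ with $x\in X$, some point of $N$ serves $q$.*

*Proof.* For a nonempty set $U$ of unit vectors, let $m=m(U)$ be the largest size of a subset with pairwise squared distances above $\eta$. We first show that $O(dm\log(2m))$ points suffice for the requests with axis in $U$.

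Let $X_q$ be the set of points of $X$ that serve $q$. These requests give finitely many distinct sets $X_q$; keep one request for each. Join two kept requests if their axes have squared distance at most $\eta$. This graph has independence number at most $m$.

Draw $(x,q)$ and $(x',q')$ independently from any distribution on the kept requests. Lemma 1, which also applies to two equal requests, together with Motzkin–Straus and symmetry, gives $\Pr[x\in X_{q'}]\ge1/(2m)$. So some fixed point of $X$ lies in $X_{q'}$ with at least that probability. By the minimax theorem, some probability measure on $X$ gives all these sets measure at least $1/(2m)$.

The sets $X_q$ are cut out by halfspaces after the map $s\mapsto(s,|s|^2,|s|)$, so their VC-dimension is at most $d+3$. The net theorem proves the claim. Taking $U$ to be the whole sphere gives the first bound.

For the second bound, let $j\in\{0,\dots,d\}$. Call $z$ *$j$-safe* if no coordinate satisfies $\lfloor z_i/\sqrt\eta\rfloor\equiv j\pmod{d+1}$. Every $z$ is $j$-safe for some $j$. The $j$-safe points form half-open cubes of side $d\sqrt\eta$, and points in different cubes are more than $\sqrt\eta$ apart.

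Let $U$ range over the nonempty intersections of these cubes with the sphere. For each $j$ we then have $\sum_Um(U)\le M$. Cutting a cube into subcubes of diameter at most $\sqrt\eta$ shows that $m(U)\le\lceil d^{3/2}\rceil^d$. Apply the claim to every $U$ and every $j$. The total is $(d+1)\cdot O(d\cdot d\log d)\,M$. ∎

*Proof of Theorem 1.* Move a node $p$ to the origin and apply Lemma 2 to $X=S\setminus\{p\}$ with $\rho=1/c$ and $\gamma=0$, so that $\eta=\varepsilon$. If $p$ is unfinished, then $(r,q)$ is a request. By (1), $N$ contains a point strictly closer to $q$. This proves the upper bound.

For the lower bound, let $S$ consist of the origin and $A$ unit vectors with pairwise squared distances above $\varepsilon$. Choose $\kappa\in(1/2,1-\varepsilon/2)$ at least as large as all their pairwise inner products. For one such vector $z$, put $q=z/(2\kappa)$. Then, for every other such vector $z'$,
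$$|q-z|=(2\kappa-1)|q|<|q|/c,\qquad|q-z'|^2=|q|^2+1-\langle z,z'\rangle/\kappa\ge|q|^2.\tag{3}$$
So the origin is unfinished and only $z$ is closer to $q$. The origin must therefore point to all $A$ vectors. ∎

### B.2 Proof for Theorem 2

We first show that small changes of parameters have little effect on code sizes.

**Lemma 3.** *For $d\ge1$, $M_d\big((1-\frac1{8d})\varepsilon\big)\le11M_d(\varepsilon)$. For $d\ge2$, $M_d(\varepsilon)=O(\sqrt{d/\varepsilon})\,M_{d-1}(\varepsilon)$.*

*Proof.* Put $b=1/(4\sqrt d)$. For a fixed unit vector $z$ and a uniformly random unit vector $u$, the second and fourth moments of $\langle z,u\rangle$ are $1/d$ and $3/(d(d+2))$. The Paley–Zygmund inequality and symmetry give $\Pr[\langle z,u\rangle\ge2b]\ge3/32$. So some cap $\{z:\langle z,u\rangle\ge2b\}$ contains at least $1/11$ of any given code.

Map each $z$ in this cap to the other endpoint of its chord through $o=bu$, namely
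$$z^*=o-(1-b^2)\frac{z-o}{|z-o|^2}.$$
On the cap, $|z-o|^2\le1-3b^2$. Hence
$$|z^*-z'^*|=\frac{(1-b^2)|z-z'|}{|z-o||z'-o|}\ge\frac{1-b^2}{1-3b^2}|z-z'|\ge\frac{|z-z'|}{1-2b^2}.$$
Since $2b^2=1/(8d)$, the first claim follows.

For the second, write $z=(\hat z\cos\lambda,\sin\lambda)$, with $\hat z$ a unit vector in $\mathbb R^{d-1}$ and $|\lambda|\le\pi/2$. Then $|z-z'|^2\le(\lambda-\lambda')^2+|\hat z-\hat z'|^2$. Split the range of $\lambda$ into $O(\sqrt{d/\varepsilon})$ intervals of length at most $\sqrt{\varepsilon/(8d)}$. Within one interval, the vectors $\hat z$ of a code have squared distances above $(1-\frac1{8d})\varepsilon$. The first claim in dimension $d-1$ bounds their number by $11M_{d-1}(\varepsilon)$. ∎

From now on $\gamma=\varepsilon/(128d)$. Apply Lemma 2 with origin $h$ and $\rho=1/c+\gamma$. Then $\eta=\varepsilon-5\gamma\ge(1-\frac1{8d})\varepsilon$. By (1) and Lemma 3, every bundle exists and has size $O(d\log(2A))\,A=O(d^2L)\,A$.

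**Lemma 4.** *(a) Distinct $x,y\in S$ satisfy $|x-y|\ge\min\{\ell(x),\ell(y)\}$. (b) $|x-x[t]|\le4t$ for all $t>0$. (c) A chain has at most $\log n$ members other than the root.*

*Proof.* If the smaller radius is $2^i$, both points are active after round $i$, or initially if $i=0$. This gives (a). Radii along a chain are increasing powers of two, and a point $y$ is within $2\ell(y)$ of its parent. Summing over the members of radius below $t$ gives (b). A parent is scanned before its child, so after that round its weight is at least twice the child's. This gives (c). ∎

Fix a query $q$ and a nearest neighbor $r$, and write $f(x)=|x-q|$.

**Lemma 5.** *(a) Every $s\in E(h,t)$ has $|s-h|\ge t/2$ and $\ell(s)\ge\gamma|s-h|/32$.*

*(b) If $p$ is unfinished, $|p-h|\le\gamma t/4$ and $t\le|h-r|$, then some $s\in E(h,t)$ has $f(s)\le f(p)-\gamma t/4$.*

*Proof.* Lemma 4(b) gives $|\pi_h(x)-x|\le\gamma|x-h|/4$. Thus $|x-h|/2\le|\pi_h(x)-h|\le2|x-h|$, and (a) follows.

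For (b), we have $t\le|h-r|\le2f(h)$, so $f(p)\le(1+\gamma/2)f(h)$. Hence $f(r)<f(p)/c\le(1/c+\gamma)f(h)$. Step 1 therefore selects a point $s_0$ with $f(s_0)\le f(h)-\gamma|s_0-h|$.

Let $x$ replace $s_0$ in Step 2, and let $x'$ be the point of the segment $hs_0$ at distance $|x-h|$ from $h$. Convexity gives $f(x')\le f(h)-\gamma|x-h|$. Both $|x'-x|$ and $|x-\pi_h(x)|$ are at most $\gamma|x-h|/4$. So $f(\pi_h(x))\le f(h)-\gamma t/2\le f(p)-\gamma t/4$. ∎

The next lemma supplies the sets $T_h$. It describes a forward search for a target $j$, in which a jump aimed at $\sigma$ may land anywhere in a set $F(\sigma)$.

**Lemma 6.** *Let $I=\{0,\dots,k\}$ carry weights $w\ge0$ of total $W$. Let the sets $F(\sigma)\subseteq I\cap[\sigma,\infty)$, for $\sigma\in I$, have size at most $\Lambda$, where $\Lambda\ge2$. Suppose that*
$$F(\sigma')\cap[\sigma,\infty)\subseteq F(\sigma)\quad\text{whenever }\sigma'\le\sigma.\tag{4}$$
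*Then there are sets $T(a)\subseteq I\cap(a,\infty)$ of size $O(\log\Lambda)$, with $a+1\in T(a)$ for $a<k$, that have the following property.*

*Let $j\in I$, and let $a_1,\dots,a_m\in I$ be less than $j$, with $w(j),w(a_1)>0$. Suppose that $a_{i+1}\in F(\sigma_i)$ for $i<m$, where $\sigma_i$ is the largest element of $T(a_i)$ not exceeding $j$. Then*
$$m\le O(\log\Lambda)\Big(1+\log\frac W{w(j)}\Big)+\log\frac W{w(a_1)}.$$
*The last term can be omitted if $a_1\in F(0)$.*

*Proof.* We define sets $\{0\}=Z_0\subseteq Z_1\subseteq\cdots$. The set $Z_i$ cuts $I$ into intervals called *$i$-blocks*, each starting at an element of $Z_i$. For an $i$-block $J$ with first element $\sigma$, choose $\mu\in J$ such that the parts of $J$ strictly before and strictly after $\mu$ each have at most half its weight. Set
$$Z_{i+1}\cap J=J\cap\big(F(\sigma)\cup\{\sigma,\sigma+1,\mu,\mu+1\}\big).$$
Let $\operatorname{dep}(a)$ be the least $i$ with $a\in Z_i$. We need three facts.

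- An $i$-block contains at most $\Lambda+4$ elements of $Z_{i+1}$.
- If $\sigma\in Z_i$, then $F(\sigma)\subseteq Z_{i+1}$. Indeed, for $a\in F(\sigma)$, apply (4) to $\sigma$ and the first element of the $i$-block of $a$. Also $\sigma+1\in Z_{i+1}$ if $\sigma<k$.
- An $i$-block with more than one element weighs at most $2^{-i}W$, by induction. So $\operatorname{dep}(a)\le1+\log(W/w(a))$ when $w(a)>0$.

Let $T(a)$ contain those of the following elements that exist:

- the element $a+1$;
- if $\operatorname{dep}(a)\ge2$, the first element of $Z_{\operatorname{dep}(a)-2}$ after $a$;
- for each $i\ge1$ with $|i-\operatorname{dep}(a)|\le1$, the 1st, 2nd, 4th, 8th, … elements of $Z_i$ after $a$ within the $(i-1)$-block of $a$.

Consider a step from $a$ to $a'\in F(\sigma)$. Let $\lambda$ be the least index such that $Z_\lambda$ meets $(a,j]$. Then $1\le\lambda\le\min\{\operatorname{dep}(j),\operatorname{dep}(a)+1\}$, and $\lambda$ never decreases along the sequence.

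*Case 1: $\operatorname{dep}(a)\ge\lambda+2$.* The first element of $Z_{\operatorname{dep}(a)-2}$ after $a$ is at most $j$ and is the largest element of $T(a)$. So it equals $\sigma$, and $\operatorname{dep}(a')\le\operatorname{dep}(a)-1$.

*Case 2: $\operatorname{dep}(a)\le\lambda+1$.* The interval $[a,j]$ lies in one $(\lambda-1)$-block, and $T(a)$ includes the elements of the third kind for $i=\lambda$. Its elements taken from a set $Z_i$ with $i<\lambda$ exceed $j$. Those taken for $i>\lambda$, and $a+1$, come no later than the first element of $Z_\lambda$ after $a$. So $\sigma\in Z_\lambda$, and more than half of $Z_\lambda\cap(a,j]$ is at most $\sigma\le a'$. Moreover $\operatorname{dep}(a')\le\lambda+1$, so Case 2 also holds at $a'$.

Case 1 thus occurs at most $\operatorname{dep}(a_1)$ times, and Case 2 occurs $O(\log\Lambda)$ times for each value of $\lambda\le\operatorname{dep}(j)$. Finally, $a_1\in F(0)$ implies $\operatorname{dep}(a_1)\le1$. ∎

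**The sets $T_h$.** Let $I=\{0,\dots,\lfloor\log\operatorname{diam}S\rfloor\}$. For $h\in S$, define
$$w_h(a)=\#\{x\in S:\ 2^a\le|x-h|\le\min(3t_a,\ell(h))\}.$$
Let $F_h(\sigma)$ consist of the $a\in I$ with $a\ge\sigma$ such that either $2^a\le\Gamma^72^\sigma$, or $a=\mathrm{sc}_h(\pi_h(x))$ for some $x\in H(h,t_\sigma)$. Then
$$t\le t_\sigma,\quad x\in H(h,t),\quad a=\mathrm{sc}_h(\pi_h(x))\ge\sigma\quad\Longrightarrow\quad a\in F_h(\sigma).\tag{5}$$
Indeed, if $|x-h|\ge t_\sigma$ then $x\in H(h,t_\sigma)$, and otherwise $2^a\le2t_\sigma\le\Gamma^72^\sigma$.

Property (4) follows from (5) and the definition of $F_h$. Also $|F_h(\sigma)|\le(17\Gamma)^d+7\log\Gamma+1$, so we may take $\log\Lambda=O(dL)$. Let $T_h$ be given by Lemma 6.

*Proof of Theorem 2.* Each node uses $O(dL)$ bundles, which gives the degree bound. We count hops in five steps.

**Step 1: single hops.** Every bundle $E(h,t)$ used by $p$ has $|p-h|\le\gamma t/4$. For $t=t_\sigma$ this follows from $|p-h|<2^\sigma$. For the other thresholds in (E4) it follows from the definition of a primary. By Lemma 5(a) and the definition of a host, every edge $p\to s$ therefore satisfies
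$$\ell(s)\ge\gamma|s-p|/64.\tag{6}$$

Let $p$ be unfinished, and put $R=f(p)$. Then
$$256\gamma R\le\varepsilon R<|p-r|<2R.$$
Call a bundle $E(h,t)$ of $p$ *usable* if $t\le|h-r|$ and, in case (E1), $2R\le\Gamma^6\ell(p)$. The last condition ensures that (E1) discards no point closer to $q$ than $p$. If a bundle is usable, Lemma 5(b) and (6) show that there is a next node $p'$, with
$$|p'-p|\ge f(p)-f(p')\ge\gamma t/4,\qquad\ell(p')\ge\gamma^3t.\tag{7}$$

There are three kinds of unfinished node.

- **High:** $\ell(p)>4R$. The bundle $E(p,1)$ is usable.
- **Matched:** $\gamma^5R\le\ell(p)\le4R$. Rule (E1) has a usable threshold in $(\varepsilon R/2,\varepsilon R]$. So $f(p')\le(1-\gamma\varepsilon/8)R$ and $\ell(p')\ge\gamma^4R$.
- **Low:** $\ell(p)<\gamma^5R$. Here $|p-r|>256\Gamma^4\ell(p)$, so the bundle in (E3) or (E4) with threshold $\Gamma^4\ell(p)$ is usable. Hence $\ell(p')\ge\Gamma\ell(p)$.

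In particular, the graph is $c$-monotonic, and a matched node is never immediately followed by a low node.

**Step 2: high and matched nodes.** Suppose a high node $h$ precedes a high node $h'$. Then $|h-h'|<2f(h)<\ell(h)$, so Lemma 4(a) gives
$$\ell(h')<2f(h),\qquad f(h')<f(h)/2.\tag{8}$$

Call $p$ *critical* if some radius on the chain of $r$ lies in $[\gamma R,\Gamma^{13}R]$. The values of $R$ at critical nodes lie in at most $\log n$ intervals, each with endpoint ratio $\Gamma^{14}$. By Step 1 and (8), the search visits $O(d\varepsilon^{-2}L\log n)$ critical matched nodes and $O(L\log n)$ critical high nodes.

Suppose $p$ is not critical, and let $y=r[\gamma R]$. Then $\ell(y)>\Gamma^{13}R$ and $|y-r|\le4\gamma R<|p-r|$. Thus $y\ne p$ and $|y-p|<3R$. Lemma 4(a) gives $\ell(p)<3R$, so $p$ is not high.

If this $p$ is matched, then $y$ is its $\Gamma^6$-host and hence an out-neighbor. Any later unfinished node, at distance $R'$ from $q$, has $R'\le f(y)$. So
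$$4\gamma R'<\varepsilon R'<R'-f(r)\le|y-r|,$$
which implies $r[\gamma R']\ne y$. Distinct noncritical matched nodes therefore give distinct members of the chain of $r$, and there are at most $1+\log n$ of them.

**Step 3: low nodes with a common primary.** Let $V(t)=\#\{x\in S:|x-r|\le t\}$. Suppose $p_1,\dots,p_m$ are consecutive low nodes with the same primary $h$, and $|h-r|<\ell(h)/2$. Put $a_i=\mathrm{sc}_h(p_i)$. We claim that
$$m\le O(dL)\Big(L+\log\frac{V(2\ell(h))}{V(|h-r|/2)}\Big)+\log n,\tag{9}$$
and that the last term can be omitted if $a_1\in F_h(0)$.

Let $j$ be the integer with $t_j\le|h-r|<2t_j$. Since $|h-r|>255\Gamma^4\ell(p_i)$, we have $2^j>\ell(p_i)\ge1$ for all $i$, and $j\in I$. If $a_i\ge j$, then $\ell(p_i)\ge\gamma^22^j$. Radii grow by a factor of at least $\Gamma$ per hop, so only $O(1)$ of the nodes remain from that point on. We may therefore assume that all $a_i<j$.

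For $i<m$, let $\sigma$ be the largest element of $T_h(a_i)$ not exceeding $j$. By Lemma 4(a), $\ell(p_i)\le|p_i-h|<2^\sigma$. The bundle $E(h,t_\sigma)$ is usable, so (7) gives $|p_{i+1}-p_i|\ge\Gamma^32^\sigma/4$, and hence $a_{i+1}\ge\sigma$. Now consider the edge that the search actually takes.

- If it comes from (E1) or (E2), its length is at most $\Gamma^6\ell(p_i)$. Then $2^{a_{i+1}}\le\Gamma^72^\sigma$, so $a_{i+1}\in F_h(\sigma)$.
- If it comes from (E4) with $t\le t_\sigma$, which includes $t=\Gamma^4\ell(p_i)$, then $a_{i+1}\in F_h(\sigma)$ by (5).
- Every other threshold in (E4) exceeds $t_j$. By Lemma 5(a), such an edge would give $a_{i+1}\ge j$, which is excluded.

Thus the sequence obeys the rule of Lemma 6. The node $p_1$ is counted by $w_h(a_1)$, and every point within $|h-r|/2$ of $r$ is counted by $w_h(j)$. Each point is counted at $O(L)$ scales, and only if it is within $2\ell(h)$ of $r$. The total weight is therefore $O(L)\,V(2\ell(h))$, and Lemma 6 gives (9).

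**Step 4: runs after a high node.** A *run* is a maximal sequence $p_1,\dots,p_m$ of consecutive low nodes. By Step 1, either it follows a high node $p_0$, or it begins the search, in which case we put $p_0=p_1$. By (6) and the growth of the radii,
$$|p_i-p_0|\le64\Gamma\sum_{k=1}^i\ell(p_k)\le\tfrac12\Gamma^2\ell(p_i).\tag{10}$$

Suppose $p_0=h$ is high. Then $\ell(h)>4f(h)>4\Gamma^5\ell(p_i)$, so by (10) $h$ is the primary of every $p_i$. Also $|h-r|<2f(h)<\ell(h)/2$.

We claim that $p_1\in E(h,1)$. This is immediate if $h$ is the root. Otherwise $|p_1-h|<\gamma^3\ell(h)$. An edge of type (E2) has length at least $\ell(h)$. An edge from a bundle with threshold $t$ has length at least $t/4$, and every bundle of $h$ other than $E(h,1)$ has $t\ge\gamma\ell(h)$. This proves the claim. By (5), $a_1\in F_h(0)$, so (9) holds without its last term.

Let $h_1,h_2,\dots$ be the high nodes in order, and put $g=\lceil\log\Gamma\rceil+3$. By (8),
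$$2\ell(h_{i+g})\le\gamma f(h_i)\le|h_i-r|/2.$$
So the sum of $\log\big(V(2\ell(h_i))/V(|h_i-r|/2)\big)$ over each residue class modulo $g$ telescopes to at most $\log n$. There are $O(L\log n)$ high nodes by Step 2. Hence these runs contain $O(dL^3\log n)$ nodes in total.

**Step 5: the initial run.** Group its nodes by the point $y=p_1[\ell(p_i)]$. There are at most $1+\log n$ groups, each consisting of consecutive nodes. Within a group, $\ell(p_i)\le\ell(y)$, and $|p_i-y|\le\Gamma^2\ell(p_i)$ by (10) and Lemma 4(b). By the growth of the radii, all but the last five nodes of the group have primary $y$.

Suppose $|y-r|\ge\ell(y)/2$. At any node with primary $y$, the bundle $E(y,\ell(y)/2)$ is usable, so the next radius is at least $\gamma^3\ell(y)/2$. The group therefore has $O(1)$ nodes.

Suppose instead that $|y-r|<\ell(y)/2$. Then the group is the last one. Indeed, a node $p_i$ in a later group would have $\ell(p_i)>\ell(y)$, and so
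$$|p_i-r|\le|p_i-p_1|+|p_1-y|+|y-r|\le\tfrac12\Gamma^2\ell(p_i)+5\ell(y)\le\Gamma^2\ell(p_i).$$
This is impossible for a low node. By (9), this one group has $O(dL^2\log n)$ nodes.

Adding Steps 2, 4 and 5 gives $O(d\varepsilon^{-2}L^3\log n)$ hops. ∎

### B.3 Proof for Theorem 3

Let $B=M_{d-1}(\varepsilon)$, so that $2\le B\le A$. Place $B$ unit vectors with pairwise squared distances above $\varepsilon$ in $\mathbb R^{d-1}\times\{0\}$, and choose $\kappa$ as for (3). Add $m=n-B\ge n/2$ points on the last coordinate axis, all within a small distance $\delta<1/2$ of the origin.

For an axis point $p$ and a code vector $z$, take the query $q=p+z/(2\kappa)$. No other axis point is closer to $q$ than $p$. By (3), no code vector other than $z$ is closer either, and $|q-z|<|q-p|/c$ if $\delta$ is small enough. So in a $c$-monotonic graph, every axis point has out-degree at least $B$.

Now fix a starting node on the axis, and use each axis point in turn as the query. The resulting $m$ greedy paths have distinct endpoints. They stay on the axis, because the code vectors are at distance at least $1$ from these queries.

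Consider a random walk from the starting node that, at each node, stops with probability $1/2$ and otherwise follows a uniformly random out-edge. It produces exactly the path $v_0,\dots,v_k$ with probability $\frac12\prod_{i<k}(2\deg v_i)^{-1}$. These probabilities sum to at most one over the $m$ paths. So some path satisfies
$$\sum_{i<k}\log(2\deg v_i)\ge\log(m/2).$$
The function $x/\log(2x)$ is increasing for $x\ge2$. The cost of this path is therefore
$$\sum_{i<k}\deg v_i\ge\frac B{\log(2B)}\log(n/4).$$

Finally, $B=\Omega(\sqrt{\varepsilon/d})\,A$ by Lemma 3, and $\log(2B)=O(dL)$. A regular hexagon shows that $A\ge6$, so $n\ge12$ and $\log(n/4)=\Omega(\log n)$. ∎
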